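\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\sS}{\mathsf S}
\newcommand{\sR}{\mathsf R}
\newcommand{\hh}{\widehat h}
\newcommand{\hG}{\widehat G}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\far}{K_{\rm far}}
\newcommand{\rad}{\partial_{\rm rad}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ca}{Cap}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

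\begin{document}
\title{The price of structural adaptation of NPMLE for Gaussian mixture models in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For data from a finite Gaussian mixture, the nonparametric maximum likelihood estimator (NPMLE) with means restricted to a hypercube has parametric risk and fits a bounded number of components as $n\to\infty$. We study how the risk and the number of components depend on the dimension $d$, taking the limit $n\to\infty$ first. When the constraint set $K$ is a polytope or a ball with the true means in its interior, the normalized Hellinger risk and the number of components both equal the Gaussian capacity of $K$, up to factors polynomial in $d$ and logarithmic in the diameter. On a hypercube both are therefore exponential in $d$. For standard normal data and $K=[-1,1]^d$, we show that the NPMLE fits
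\[
 (2\log(1+e^{-2})+o(1))\,d\,(1+\tanh 1)^d
\]
components. On a Euclidean ball of fixed radius the risk is of order $d^2/n$, and the number of components is of order $d^2$ provided the radius is large.

The proofs rest on an exact formula for the conditional law of the limiting weights given the KKT function. It shows that, for these examples, a spurious component costs a bounded number of degrees of freedom although it has $d+1$ parameters.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $p_\theta$ be the density of $N(\theta,I_d)$ and let $p_G=\int p_\theta\dd G(\theta)$. Given observations $X_1,\dots,X_n$ and a compact set $K\subset\R^d$, the NPMLE \cite{KW56} is
\begin{equation}
 \hG\in\operatorname*{arg\,max}_{G\in\mathcal P(K)}\sum_{i=1}^n\log p_G(X_i).
\end{equation}
The number of components is not an input of this program. If the data come from a finite mixture $p_\star=p_{G_\star}$, the NPMLE is known to adapt in two senses:
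\begin{enumerate}
\item \emph{Statistically:} the squared Hellinger error $H^2(p_{\hG},p_\star)$ is $O_{\mathbb P}(1/n)$ \cite{ZV26}.
\item \emph{Structurally:} if $K$ is a hypercube, then $|\supp(\hG)|=O_{\mathbb P}(1)$ \cite{HSW26}.
\end{enumerate}
Both results hold in every fixed dimension, with unspecified constants. The usefulness of adaptation depends on these constants. An estimator that is told the true number $s$ of components fits $s$ components and can achieve risk of order $d/n$ \cite{DWYZ23}. The simulations of Han, Shen and Wu \cite{HSW26} for $d\le3$ show the fitted size growing with $d$. They ask about its limiting law and the dependence of that law on $G_\star$, and they regard the choice of a hypercube as mainly one of convenience.

This paper determines the price of not knowing $s$, and finds that it is governed by the geometry of $K$. The main contributions are as follows.
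\begin{enumerate}
\item \emph{A capacity law.} For polytopes and balls, the limiting risk and the limiting number of components are given, up to polynomial factors, by the capacity of $K$ for the kernel $e^{-|\theta-\theta'|^2/2}$.
\item \emph{An exponential price on the hypercube.} On $[-M,M]^d$ both quantities grow like $\kappa(M)^d$ up to polynomial factors, where $\kappa(M)>1$ is the capacity of an interval. For $M<1.10$ and standard normal data we obtain their exact first-order asymptotics.
\item \emph{A quadratic price on the ball.} On a ball of fixed large radius both quantities are of order $d^2$. No polytope or ball containing the true means in its interior gives a risk of smaller order than $d^2/n$.
\end{enumerate}

\subsection{Model and main theorems}

Fix a distribution with $s$ atoms $a_1,\dots,a_s\in\R^r$, and embed it in $\R^d$ for $d\ge r$. Thus $G_\star$ has atoms $\theta^\star_l=(a_l,0)$, and the case $r=0$ is $G_\star=\delta_0$. The observations are iid from $p_\star$. Throughout, $K$ is a compact convex polytope or a closed Euclidean ball that contains the atoms of $G_\star$ in its interior.

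As a preliminary step, Proposition~\ref{prop:limit} shows that for fixed $d$ and $n\to\infty$,
\begin{equation}\label{eq:SR}
 \big(|\supp(\hG)|,\ 4nH^2(p_{\hG},p_\star)\big)\xrightarrow{\rm D}(\sS,\sR),
\end{equation}
where $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Our theorems describe $\sS$ and $\sR$ as $d$ grows. Define the \emph{Gaussian capacity} of $K$ by
\begin{equation}
 \frac1{\Ca(K)}=\min_{\pi\in\mathcal P(K)}\iint e^{-|\theta-\theta'|^2/2}\dd\pi(\theta)\dd\pi(\theta').
\end{equation}

\begin{theorem}[Capacity law]\label{thm:general}
For every $d\ge\max(r,1)$ and every $K$ as above,
\begin{equation}\label{eq:dof}
 \E\sS+sd-1\le\E\sR\le(d+1)\E\sS-1 .
\end{equation}
Moreover, there are $c,C>0$, depending only on the fixed distribution on $\R^r$, such that
\begin{equation}\label{eq:caplaw}
 c\,\big(d^2+\Ca(K)\big)\le\E\sR\le Cd^2\log(2+\diam K)\,\Ca(K).
\end{equation}
\end{theorem}

The right side of \eqref{eq:dof} is the number of parameters of the fitted mixture. The left side charges only one degree of freedom for each component beyond the true ones. In the sharp results below, it is the left side that has the correct order.

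Let $\kappa=\kappa(M)$ be the capacity of the interval $[-M,M]$. Let $M_c=1.1039\ldots$ be the positive root of $\cosh(M^2)=e^{M^2/2}$.

\begin{theorem}[Hypercube]\label{thm:cube}
Let $K=[-M,M]^d$ with $M$ fixed. Then $\kappa>1$, and there are $c,C>0$ such that for all large $d$,
\begin{equation}\label{eq:cube-all}
 c\,d\kappa^d\le\E\sR\le Cd(\log d)\kappa^d,\qquad c\,\kappa^d\le\E\sS\le Cd(\log d)\kappa^d .
\end{equation}
If $M<M_c$, then $\kappa=1+\tanh(M^2)$. In that case put
\[
 \Lambda_0=2\gamma_\square\log(1+e^{-2M^2})\,d\,\kappa^d,
\]
where $\gamma_\square>0$ is the constant in \eqref{eq:gammacube}. For every $\eps>0$, with probability tending to one as $d\to\infty$,
\begin{equation}\label{eq:sharp}
 1-\eps\le\frac{\sR}{\Lambda_0}\le1+\eps,\qquad \frac{1-\eps}{r+1}\le\frac{\sS}{\Lambda_0}\le1+\eps .
\end{equation}
\end{theorem}

\begin{theorem}[Ball]\label{thm:ball}
Let $K=\{\theta:|\theta|\le M\}$ with $M$ fixed. There are $c,C>0$ such that $cd^2\le\E\sR\le Cd^2$ and $cd\le\E\sS\le Cd^2$. Put
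\[
 \Lambda_0=4\gamma_\circ\frac{e^{M^2}\log M}{M^4}\,d^2,
\]
where $\gamma_\circ>0$ is the constant in \eqref{eq:gammaball}, which does not depend on $M$. For every $\eps>0$ there is $M_0$ such that, for each fixed $M\ge M_0$, \eqref{eq:sharp} holds with probability tending to one as $d\to\infty$. In particular, $\sS$ is of order $d^2$ for all large $M$.
\end{theorem}

A few remarks on these statements follow.
\begin{itemize}
\item For $G_\star=\delta_0$ we have $r=0$ and $\gamma_\square=\gamma_\circ=1$. Then \eqref{eq:sharp} gives the leading constant of both $\sS$ and $\sR$. On $[-1,1]^d$, both are asymptotic to $(0.2538\ldots)\,d\,(1.7615\ldots)^d$. For other finite mixtures, \eqref{eq:sharp} gives the leading constant of $\sR$, and that of $\sS$ within a factor $r+1$.
\item The constants in Theorem~\ref{thm:general} do not depend on $K$, so $K$ may be rotated. Hence the exponential rate $\kappa^d$ does not require the true means to be aligned with the axes of the cube.
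\item A ball of radius $M$ has capacity between $e^{M^2-M^4/(2d)}$ and $e^{M^2}$. So for centered balls of radius $M_d$, the expected size $\E\sS$ is polynomial in $d$ if and only if $M_d=O(\sqrt{\log d})$.
\end{itemize}

\subsection{Prior and related work}

Self-regularization was discovered in one dimension by Polyanskiy and Wu \cite{PW20}. For a hypercube in fixed dimension, \cite{HSW26} proves the bound $O((\log n/\log\log n)^d)$ for arbitrary priors and the bound $O_{\mathbb P}(1)$ for finite mixtures. Its method is to count critical points of the KKT function in a complex ball. Jiang \cite{Jia26} proves a polylogarithmic bound for a randomly reweighted NPMLE. Hellinger rates in fixed dimension are obtained in \cite{SG20,WL26}, and Zhang and Volgushev \cite{ZV26} prove the parametric rate for finite mixtures. These works do not determine the dependence on $d$ of the constants for finite mixtures. Our proofs use the decomposition of the KKT function from \cite{HSW26} and the tightness theorem of \cite{ZV26}, but no complex analysis.

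Gaussian limits of the mixture likelihood ratio appear in \cite{AGM09,ZV26}. Almost sure uniqueness of the NPMLE is due to Wang \cite{Wan26}, and generic nondegeneracy in one dimension to Polyanskiy and Sellke \cite{PS25}. Our formula for the law of the weights is an infinite-dimensional, conditional form of the tube formula for Gaussian projections onto cones \cite{TK97}. Degrees of freedom of such projections were studied through Stein's identity by Meyer and Woodroofe \cite{MW00}. Poon and Peyr\'e \cite{PP22} showed that the degrees of freedom of off-the-grid sparse estimators fall below their parameter count.

The quantity $\Ca(K)$ is the maximum diversity of $K$ for the Gaussian kernel \cite{LR21}. Its logarithm is the cutoff rate \cite{Gal68} of the channel $\theta\mapsto N(2\theta,I_d)$ with inputs in $K$. The form of our answers, a capacity times a squared height, is familiar from entropic repulsion \cite{BDZ95}. The height is computed as in the random energy model \cite{Der81}. On the ball, the underlying field is a mixed spherical spin glass (cf.~\cite{ABC13}), and the second moment method suffices for large $M$. A different link between the NPMLE and disordered systems is explored in \cite{GGMT26}.

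\paragraph{Notations}
We write $\theta=(a,y)$ and $x=(x',x'')$ in $\R^r\times\R^D$, where $D=d-r$, and $\Delta(a)=\min_l|a-a_l|$. The space $\cH=L_2(p_\star)$ has inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$. Put
\[
 L_\theta=p_\theta/p_\star,\qquad \bar L_\theta=L_\theta/\|L_\theta\|,\qquad Th(\theta)=\ip h{L_\theta},\qquad \bar h(\theta)=\ip h{\bar L_\theta}.
\]
In $C^k$ norms, derivatives are measured in operator norm. Let $B_\star$ be the centered ball of radius $1+\max_l|a_l|$, and let $\far=K\setminus B_\star$. Constants $c,C$ depend only on the fixed distribution on $\R^r$ unless stated otherwise. ``With high probability'' means with probability tending to one as $d\to\infty$. For the Dudley, Sudakov--Fernique and Gaussian concentration inequalities, see \cite{AT07}.

\paragraph{Organization of the paper}
Section~\ref{sec:kkt} introduces the limiting KKT function. Section~\ref{sec:outline} outlines the proofs, and Section~\ref{sec:discussion} discusses what remains open. Sections~\ref{sec:weights} and~\ref{sec:tools} establish the main tools, and Section~\ref{sec:proofs} proves the three theorems. The limit \eqref{eq:SR} is proved in Appendix~\ref{app:limit}.

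\section{KKT function and its limit}\label{sec:kkt}

By first-order optimality, the KKT function
\begin{equation}\label{eq:Fn}
 F_n(\theta)=\sqrt n\Big(\frac1n\sum_{i=1}^n\frac{p_\theta(X_i)}{p_{\hG}(X_i)}-1\Big)
\end{equation}
is nonpositive on $K$ and vanishes on $\supp(\hG)$ \cite[Lemma~2.1]{HSW26}.

To describe its limit, let $Z$ be an isonormal Gaussian process on $\cH$. Let $W(\theta)=Z(L_\theta)$, which has smooth paths, and $\bar W(\theta)=Z(\bar L_\theta)$. Define
\begin{equation}\label{eq:dual}
 \hh=\operatorname*{arg\,min}\big\{\|h\|:\ Th\ge W\text{ on }K,\ \ Th=W\text{ on }\supp(G_\star)\big\},
\end{equation}
and put
\[
 F=W-T\hh,\qquad \Lambda=\|\hh\|^2 .
\]
The feasible set is closed and convex, so the minimizer is unique once this set is nonempty. The true atoms are interior maxima of $F$, so $F$ and $\nabla F$ vanish there.

A \emph{face} of a polytope means a relatively open face, including the interior. The faces of a ball are its interior and its boundary sphere. A zero $\theta$ of a function $F\le0$ on $K$ is \emph{nondegenerate} if two conditions hold:
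\begin{itemize}
\item $\nabla F(\theta)$ lies in the relative interior of the normal cone of $K$ at $\theta$;
\item the restriction of $F$ to the face containing $\theta$ has negative definite Hessian.
\end{itemize}
Every function that is $C^2$-close to $F$ then has exactly one local maximizer on $K$ near $\theta$, and it lies on the same face.

Let $\tau_1,\dots,\tau_{s(d+1)}$ list the functions $L_\theta$ and $\partial_iL_\theta$ at the true atoms.

\begin{proposition}\label{prop:limit}
The problem \eqref{eq:dual} is almost surely feasible, and $\E\Lambda<\infty$. Almost surely, $F$ has finitely many zeros in $K$, all nondegenerate. If $\theta_1,\dots,\theta_m$ are the zeros other than the true atoms, then
\begin{equation}\label{eq:rep}
 \hh=\sum_{j=1}^mw_jL_{\theta_j}+\sum_ic_i\tau_i,\qquad w_j>0 .
\end{equation}
The convergence \eqref{eq:SR} holds with $\sS=s+m$ and $\sR=\Lambda-Z(1)^2$.
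\end{proposition}

We call $\theta_1,\dots,\theta_m$ the \emph{spurious atoms}. A linear functional is \emph{admissible} if it has the form
\[
 \mu(g)=\int g\dd\nu+(\text{a linear combination of values and gradients of $g$ at the true atoms}),
\]
with $\nu$ a finite nonnegative measure on $K$. For admissible $\mu$ we have $\mu(F)\le0$, that is, $\mu(W)\le\ip{\mu(L)}{\hh}$. Hence
\begin{equation}\label{eq:weak}
 \Lambda\ge2\mu(W)-\|\mu(L)\|^2 .
\end{equation}

Unless stated otherwise, $\mu$ denotes the admissible functional given by \eqref{eq:rep}, with $\nu=\sum_jw_j\delta_{\theta_j}$. Then $\mu(Tz)=\ip{\hh}z$ for $z\in\cH$, and $\Lambda=\mu(W)$. We also use the normalized weights $\bar w_j=w_j\|L_{\theta_j}\|$ and the measure $\bar\nu=\sum_j\bar w_j\delta_{\theta_j}$.

Replacing $W$ by $W+Tz$ translates the feasible set by $z$. So $\sqrt\Lambda$ is $1$-Lipschitz along $\cH$, and Gaussian concentration gives
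\begin{equation}\label{eq:conc}
 \E(\Lambda-\E\Lambda)^2\le C(1+\E\Lambda).
\end{equation}

\subsection{Heuristics from capacity}

In \eqref{eq:dual}, the function $\bar h$ must dominate a random field of unit variance. The least squared norm of a function that exceeds a level $u$ throughout $K$ is $u^2$ times a capacity. Isolated peaks above $u$ can be covered separately at little cost, as long as their number is well below the capacity. This suggests $\Lambda\approx u^2\Ca$, where $u$ is the level exceeded by about $\Ca$ peaks.

On a small cube the peaks sit at the $2^d$ vertices, so $2^de^{-u^2/2}\approx\kappa^d$. On the ball, $u\approx\sqrt{2d\log M}$ is the maximum of the field. There the constraint at the true atoms increases the capacity by a factor of order $d$.

The heights of the peaks above $u$ are roughly exponential with mean $1/u$. So each atom should contribute $\bar w_j\bar W(\theta_j)\approx1$ to $\Lambda$. This last step concerns a correction of relative order $1/d$ to the objective, and it cannot be read off from first-order asymptotics of $\Lambda$. We replace it by an exact identity.

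\section{Proof outline}\label{sec:outline}

Let $A_j\succ0$ be minus the Hessian of $F$ along the face containing $\theta_j$. The spurious atoms and the matrices $A_j$ are determined by $F$, but the weights are not.

\begin{proposition}\label{prop:weights}
There are random variables $\ell_j$, with $0\le\ell_j\le\dim(\text{face of }\theta_j)$, such that
\begin{align}
 \E[\bar w_j\bar W(\theta_j)-\ell_j\mid F]&=1,\qquad j=1,\dots,m,\label{eq:oneatom}\\
 \E[\Lambda\mid F]&=s(d+1)+m+\E\Big[\sum_j\ell_j\Bigm|F\Big].\label{eq:total}
\end{align}
Suppose that, on a subspace of codimension $k$ in the tangent space of the face, $A_j\succeq\lambda\|L_{\theta_j}\|I$ with $\lambda>0$ and $\|\partial_vL_{\theta_j}\|\le|v|\,\|L_{\theta_j}\|$. Then $\ell_j\le k+d\bar w_j/\lambda$.
\end{proposition}

Thus the weight of an atom accounts for exactly one degree of freedom, and its location accounts for $\ell_j$. The identity \eqref{eq:oneatom} holds atom by atom. We can therefore apply it to the well-behaved atoms and ignore the others. It suffices to control the Hessians at atoms that carry most of the \emph{mass}.

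The next two lemmas organize the sharp results. In them, $o(1)$ denotes a deterministic quantity. For the hypercube it tends to zero as $d\to\infty$. For the ball, the limit superior of its absolute value as $d\to\infty$ tends to zero as $M\to\infty$. A property holds on \emph{most of} a set $K_1$ if it fails on a subset of $\bar\nu$-mass $o(1)\bar\nu(K_1)$.

\begin{lemma}[Saturation]\label{lem:saturation}
Let $u>0$ and $h_0\in\cH$ be deterministic, and let $\Lambda_0=(1+o(1))\|h_0\|^2$ tend to infinity with $d$. Suppose that $\E\Lambda\ge(1-o(1))\Lambda_0$. Suppose also that, with high probability, there is a set $K_1\subset K$ on which $\bar W\le(1+o(1))u$ and $\bar h_0\ge(1-o(1))u$, and such that
\begin{equation}\label{eq:sat}
 \Lambda\le\int_{K_1}\bar W\dd\bar\nu+o(\sqrt{\Lambda\Lambda_0}),\qquad
 \int_{K_1}\bar h_0\dd\bar\nu\le\ip{h_0}{\hh}+o(\sqrt{\Lambda\Lambda_0}).
\end{equation}
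Then $\E\Lambda=(1+o(1))\Lambda_0$, and the following hold with high probability:
\begin{enumerate}
\item $\Lambda$, $u\bar\nu(K_1)$ and $\int_{K_1}\bar W\dd\bar\nu$ all equal $(1+o(1))\Lambda_0$;
\item $\|\hh-h_0\|^2=o(\Lambda_0)$;
\item $\bar W$ and $\bar h_0$ both equal $(1+o(1))u$ on most of $K_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Up to errors $o(\sqrt{\Lambda\Lambda_0})$, the assumptions give the chain
\[
 \Lambda\le\int_{K_1}\bar W\dd\bar\nu\le u\bar\nu(K_1)\le\int_{K_1}\bar h_0\dd\bar\nu\le\ip{h_0}{\hh}\le\sqrt{\Lambda\Lambda_0}.
\]
So $\Lambda\le(1+o(1))\Lambda_0$ with high probability. By \eqref{eq:conc} and the lower bound on $\E\Lambda$, both $\E\Lambda$ and every term of the chain equal $(1+o(1))\Lambda_0$. Expanding the square gives the second claim. For the third, apply Markov's inequality to the nonnegative functions $(1+o(1))u-\bar W$ and $\bar h_0-(1-o(1))u$.
\end{proof}

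\begin{lemma}[Counting]\label{lem:counting}
In the setting of Lemma~\ref{lem:saturation}, let $\cJ$ be a set of spurious atoms determined by $F$. Suppose that $\ell_j\le r+\eta u\bar w_j$ for $j\in\cJ$, with $\eta$ deterministic, and let
\[
 Y=\sum_{j\in\cJ}\bar w_j\big(\bar W(\theta_j)-\eta u\big).
\]
If $Y\ge(1-o(1))\Lambda_0$ with high probability and $Y/\Lambda_0$ is bounded in $L_2$ as $d\to\infty$, then \eqref{eq:sharp} holds with high probability, with $\eps=o(1)$.
\end{lemma}

\begin{proof}
The claim on $\sR$ follows from Lemma~\ref{lem:saturation}. By \eqref{eq:oneatom} and \eqref{eq:total},
\[
 \frac{\E[Y\mid F]}{r+1}\le|\cJ|\le\sS\le\E[\Lambda\mid F].
\]
The right side is $(1+o(1))\Lambda_0$ with high probability, by \eqref{eq:conc}. The negative part of $Y/\Lambda_0-(1-o(1))$ tends to zero in $L_1$ as $d\to\infty$. Hence so does its conditional expectation.
\end{proof}

It remains to find $\cJ$ in the two examples.
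\begin{enumerate}
\item[(i)] \emph{Hypercube.} We show that most of the mass lies at points whose last $D$ coordinates all equal $\pm M$. The faces of these points have dimension at most $r$.
\item[(ii)] \emph{Ball.} We show that most of the mass lies on the boundary, at points where $F$ has a large outward derivative. The curvature of the sphere then makes $A_j$ large in all but $r$ directions.
\end{enumerate}
In both cases the derivatives of $\bar W$ are controlled because, at the level $u$, the field cannot also have a large derivative. The derivatives of $T\hh$ are controlled by $\|\hh-h_0\|$.

\section{Discussion}\label{sec:discussion}

\paragraph{Adaptation and parsimony.}
In fixed dimension the NPMLE adapts both statistically and structurally. Equation \eqref{eq:dof} shows that the two constants agree within a factor $d+1$. For $G_\star=\delta_0$ on a cube with $M<M_c$, they are asymptotically equal.

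Both constants are large, for a common reason. The NPMLE is free to place mass far from the true means, and many distant points can raise the likelihood at the same time. The capacity measures how many. A constraint set is thus a tuning parameter in high dimensions, even though it does not affect the rate in $n$.

\paragraph{Further questions.}
\begin{itemize}
\item For cubes with $M\ge M_c$ and for balls of small radius, our bounds on $\sS$ leave a gap of order $d\log d$ and $d$, respectively. Closing it seems to require control of Hessians that may be nearly singular.
\item We expect that the factor $r+1$ in \eqref{eq:sharp} can be removed.
\item All results take $n\to\infty$ before $d\to\infty$. We do not determine how large $n$ must be for the limit to be accurate.
\end{itemize}

\section{Conditional law of the weights}\label{sec:weights}

Let $P$ be the orthogonal projection of $\cH$ onto the orthogonal complement of the span of the $L_{\theta_j}$ and the $\tau_i$. These vectors are linearly independent. For $v$ tangent to the face at $\theta_j$, put $J_jv=P\partial_vL_{\theta_j}$, and define the finite-rank operators
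\[
 \cB_j=w_jJ_jA_j^{-1}J_j^*,\qquad \cB=\sum_j\cB_j .
\]
Given $F$, both $\cB$ and the vector $\hh$ in \eqref{eq:rep} are linear functions of $(w,c)$.

\begin{lemma}\label{lem:density}
Conditionally on $F$, the vector $(w,c)$ has a density on $(0,\infty)^m\times\R^{s(d+1)}$ proportional to
\begin{equation}\label{eq:density}
 \rho_F(w,c)=e^{-\|\hh\|^2/2}\det(I+\cB).
\end{equation}
\end{lemma}

\begin{proof}
View $W$ as an element of a Sobolev space $\mathbb S$ on a ball containing $K$, of order high enough that $\mathbb S\subset C^4$. Call $W$ \emph{regular} if $W=F+Th$, where $F\le0$ on $K$, $F$ vanishes at the true atoms, the zeros of $F$ are finite in number and nondegenerate, and $h$ has the form \eqref{eq:rep}. By the argument giving \eqref{eq:weak}, $h$ is then the minimizer in \eqref{eq:dual}. By Proposition~\ref{prop:limit}, $W$ is almost surely regular.

\emph{Step 1: linearization.} The unknowns $(\theta_j,w_j,c)$ solve the equations stating that $F$ and its gradient along the face vanish at each zero. Perturb $W$ by $Tz$ and write $z'=z-\delta h$, so that $\delta F=Tz'$. The linearized equations read
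\[
 z'=Pz',\qquad A_j\,\delta\theta_j=J_j^*z',\qquad P\,\delta h=\sum_jw_jJ_j\,\delta\theta_j=\cB z' .
\]
They have the unique solution determined by
\begin{equation}\label{eq:motion}
 z'=(I+\cB)^{-1}Pz,\qquad \delta\theta_j=A_j^{-1}J_j^*(I+\cB)^{-1}Pz .
\end{equation}
In particular, the linearized system is invertible. By the implicit function theorem, the regular set is open in $\mathbb S$, and $(F,\theta_j,w,c)$ are locally $C^1$ functions of $W$.

Moving in the direction $z=L_{\theta_j}$ increases $w_j$ at unit rate and changes nothing else. The direction $z=\tau_i$ does the same for $c_i$.

\emph{Step 2: integration by parts.} Fix a function $F_0$ arising from a regular $W$, with $m$ spurious zeros. Let $\chi$ be a $C^1$ function on $\mathbb S$ with bounded derivative, supported in a small ball around $F_0$. Let $g$ be smooth and compactly supported in $(0,\infty)^m\times\R^{s(d+1)}$. Put $f(W)=\chi(F)g(w,c)$ if $W$ is regular with $m$ spurious zeros, labelled by their proximity to those of $F_0$. Put $f(W)=0$ otherwise.

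On the support of $f$, the finite-dimensional parameters $(\theta_j,w,c,A_j)$ range over a compact set on which the linearized system is invertible. A limit of points with $f\ne0$ is therefore regular. Thus $f$ is $C^1$ on $\mathbb S$ with bounded derivative, and the derivative of $\theta_j$ is bounded on its support.

Let $(e_i)$ be an orthonormal basis of $\cH$. Apply Gaussian integration by parts to $f\ip{L_{\theta_j}}{e_i}$ in the coordinate $Z(e_i)$, and sum over $i$. By \eqref{eq:motion},
\[
 \E[fW(\theta_j)]=\E\Big[\chi\,\partial_{w_j}g+f\tr\big(A_j^{-1}J_j^*(I+\cB)^{-1}J_j\big)\Big].
\]
Similarly, $\E[fZ(\tau_i)]=\E[\chi\,\partial_{c_i}g]$.

The trace above equals $\partial_{w_j}\log\det(I+\cB)$. Since $F$ vanishes at $\theta_j$ and vanishes to first order at the true atoms,
\begin{equation}\label{eq:partials}
 W(\theta_j)=\ip{\hh}{L_{\theta_j}}=\tfrac12\partial_{w_j}\|\hh\|^2,\qquad Z(\tau_i)=\ip{\hh}{\tau_i}=\tfrac12\partial_{c_i}\|\hh\|^2 .
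\end{equation}
Hence $\E[\chi(F)(\nabla g+g\nabla\log\rho_F)]=0$.

The functions $\chi$ determine measures on the small ball, and countably many such balls suffice. So, almost surely, the conditional law of $(w,c)$ divided by $\rho_F$ has zero distributional gradient on a connected open set. It is therefore a multiple of Lebesgue measure.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Put
\[
 \ell_j=w_j\partial_{w_j}\log\det(I+\cB)=\tr\big(\cB_j(I+\cB)^{-1}\big)\ge0 .
\]
The density \eqref{eq:density} is a polynomial times a nondegenerate Gaussian. Integrating by parts gives
\[
 \E[w_j\partial_{w_j}\log\rho_F\mid F]=\E[c_i\partial_{c_i}\log\rho_F\mid F]=-1 .
\]
By \eqref{eq:partials}, the first identity is \eqref{eq:oneatom}. Summing all of them gives \eqref{eq:total}, because $\Lambda=\sum_jw_jW(\theta_j)+\sum_ic_iZ(\tau_i)$.

Let $E$ be a subspace of codimension $k$ in the tangent space. By the Schur complement formula, $A_j^{-1}$ is the inverse of the restriction of $A_j$ to $E$, extended by zero, plus a positive semidefinite matrix of rank $k$. Split $\cB_j=\cB'+\cB''$ accordingly. Then
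\[
 \ell_j\le\tr\cB'+\tr\big(\cB''(I+\cB'')^{-1}\big)\le\tr\cB'+k .
\]
Taking $E=\{0\}$ bounds $\ell_j$ by the dimension of the face. Under the stated hypotheses on $E$, we have $\tr\cB'\le d\bar w_j/\lambda$.
\end{proof}

\section{General bounds on the risk}\label{sec:tools}

\subsection{Capacity}

Let $b(z)=\log\E[(p_0/p_\star)(X+(z,0))]$ for $z\in\R^r$, with $X$ standard normal. The function $b$ is Lipschitz, because $\log(p_\star/p_0)$ is. Completing the square gives $\ip{L_\theta}{L_{\theta'}}=e^{\theta\cdot\theta'+b(a+a')}$. So the covariance of $\bar W$ is
\begin{equation}\label{eq:kernel}
 k(\theta,\theta')=k_0(a,a')e^{-|y-y'|^2/2},\qquad \big|\log k_0(a,a')+|a-a'|^2/2\big|\le C|a-a'| ,
\end{equation}
where $k_0$ is a smooth kernel that does not depend on $d$. Dudley's inequality and Gaussian concentration yield
\begin{equation}\label{eq:sups}
 \E\sup_K\bar W^2\le Cd\log(2+\diam K),\qquad \E\|W\|^2_{C^2(B_\star)}\le Cd .
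\end{equation}

Let $\Ca_\star(K)$ be the capacity for the kernel $k$, attained by $\pi$. Put $h_{\rm eq}=\Ca_\star(K)\int\bar L_\theta\dd\pi$ and $U=\bar h_{\rm eq}$. Then $\|h_{\rm eq}\|^2=\Ca_\star(K)$. First-order optimality gives $U\ge1$ on $K$ and $U=1$ $\pi$-almost everywhere. By convexity, these two conditions characterize $\pi$.

The two capacities are comparable:
\begin{equation}\label{eq:compare}
 c\Ca(K)\le\Ca_\star(K)\le C\Ca(K).
\end{equation}
To see this, partition $\R^r$ into unit cubes. For a probability measure on $K$, let $I_z$ be the energy, for the kernel $e^{-|y-y'|^2/2}$, of its restriction to the points whose $a$-coordinate lies in the cube $z$. By \eqref{eq:kernel}, both energies are at least $c\sum_zI_z$. By Cauchy--Schwarz, both are at most $C\sum_{z,z'}e^{-|z-z'|^2/4}\sqrt{I_zI_{z'}}\le C\sum_zI_z$.

\subsection{The contribution near the true atoms}

The next lemma is a version, explicit in $d$, of the moment comparison in \cite{ZV26}.

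\begin{lemma}\label{lem:near}
Let $\mu$ be any admissible functional, with measure $\nu$, and let $h=\mu(L)$. For unit vectors $v\in\R^D$,
\begin{equation}\label{eq:moments}
 \int\Delta(a)^2\dd\nu\le C\|h\|,\qquad \int(v\cdot y)^2\dd\nu\le\sqrt2\|h\|,\qquad \int|y|^2\dd\nu\le\sqrt{2d}\,\|h\| .
\end{equation}
For smooth $g$,
\begin{equation}\label{eq:near}
 \Big|\mu(g)-\int_{\far}g\dd\nu\Big|\le C\sqrt d\,\|h\|\,\|g\|_{C^2(B_\star)} .
\end{equation}
If $K$ is a centered ball of radius $M$ containing $B_\star$, and $g$ is affine in $y$, then $|\mu(g)|\le C_Md^{1/4}\|h\|\,\|g\|_{C^2(K)}$.
\end{lemma}

\begin{proof}
For a polynomial $Q$, let $\psi_Q(x)=\E Q(x+iX)$ with $X$ standard normal. Then $T\psi_Q=Q$, and so $\mu(Q)=\ip h{\psi_Q}$.

Using fixed Hermite interpolation polynomials in $a$, construct a polynomial $Ig$, affine in $y$, that matches the value and gradient of $g$ at the true atoms. Its degree is bounded, and $\|\psi_{Ig}\|\le C\|g\|_{C^1(B_\star)}$.

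Let $q_0(a)=(1+|a|^2)^N\prod_l|a-a_l|^2$ with $N$ a large constant, and let $q=q_0+|y|^2$. The polynomials $q_0$, $(v\cdot y)^2$ and $|y|^2$ vanish to first order at the true atoms. The corresponding functions $\psi$ have norms at most $C$, $\sqrt2$ and $\sqrt{2d}$. Since $\Delta^2\le Cq_0$, this proves \eqref{eq:moments} and $\int q\dd\nu\le C\sqrt d\|h\|$.

By Taylor's theorem, $|g-Ig|\le C\|g\|_{C^2(B_\star)}q$ on $B_\star$. Outside $B_\star$ we have $q\ge c$, and the choice of $N$ gives $|Ig|\le C\|g\|_{C^1(B_\star)}q$. Now \eqref{eq:near} follows from
\[
 \mu(g)-\int_{\far}g\dd\nu=\mu(Ig)+\int_{B_\star}(g-Ig)\dd\nu-\int_{\far}Ig\dd\nu .
\]
If $g$ is affine in $y$, then $|g-Ig|\le C_M\|g\|_{C^2(K)}(\Delta^2+|y|\Delta)$ on $K$. The last claim follows from \eqref{eq:moments} and Cauchy--Schwarz.
\end{proof}

\subsection{A second moment bound}

\begin{lemma}\label{lem:second}
Let $(\phi_t)$ be a compact family of unit vectors in $\cH$, each nonnegative mixture of which equals $\mu(L)$ for an admissible $\mu$. Let $\varrho(t,t')=\ip{\phi_t}{\phi_{t'}}$. For every probability measure $\pi$, every $u>0$ and every $0\le\beta<1$,
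\begin{equation}\label{eq:second}
 \E\Lambda\ge u^2\Big/\iint\frac{\varrho}{\sqrt{1-\beta^2\varrho^2}}\exp\Big(\frac{u^2\varrho}{1+\beta\varrho}\Big)\dd\pi\dd\pi .
\end{equation}
\end{lemma}

\begin{proof}
Let $f$ be the density of $N(u,1-\beta)$ with respect to $N(0,1)$. For standard normals $X,X'$ with correlation $\varrho$, we have $\E[Xf(X)]=u$. Mehler's formula gives
\[
 \E[f(X)f(X')]=(1-\beta^2\varrho^2)^{-1/2}e^{u^2\varrho/(1+\beta\varrho)} .
\]
Apply \eqref{eq:weak} with $\mu(L)=\lambda\int f(Z(\phi_t))\phi_t\dd\pi(t)$, take expectations, and optimize over $\lambda>0$.
\end{proof}

For the sharp results we apply this lemma at level $\sqrt{1-\eps}\,u$, with $\beta=1-\eps$. For $0\le\varrho\le1$ the integrand is then at most
\begin{equation}\label{eq:crude}
 C_\eps\exp\Big(\frac{(1-\eps)u^2}{2-\eps}\Big)\le C_\eps\exp\Big(\Big(1-\frac\eps2\Big)\frac{u^2}2\Big).
\end{equation}

\section{Proof of the main theorems}\label{sec:proofs}

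\subsection{Proof of Theorem~\ref{thm:general}}

We have $\E\sR=\E\Lambda-1$ and $\sS=s+m$. So \eqref{eq:dof} follows from \eqref{eq:total} and $0\le\ell_j\le d$. Since $\E\Lambda\ge s(d+1)\ge2$, it suffices to prove \eqref{eq:caplaw} for $\E\Lambda$.

\emph{Lower bound.} Lemma~\ref{lem:second} with $\phi_\theta=\bar L_\theta$, $u=1$ and $\beta=0$ gives $\E\Lambda\ge\Ca_\star(K)/e$.

Next, $\nabla_y^2F(\theta_1^\star)\preceq0$. On symmetric $D\times D$ matrices, the map $S\mapsto\tr(S\nabla_y^2L_{\theta^\star_1})$ is a multiple of an isometry into $\cH$. The projection of $\hh$ onto its range, viewed as a matrix, therefore dominates a standard Gaussian symmetric matrix $\Xi$. Hence $\E\Lambda\ge\E\|\Xi_+\|_F^2=D(D+1)/4$. Together with \eqref{eq:compare}, these two bounds give the left side of \eqref{eq:caplaw}.

\emph{Upper bound.} For unit $z\in\cH$ we have $\|Tz\|_{C^2(B_\star)}\le C$. So \eqref{eq:near} gives $\|\int_{\far}L_\theta\dd\nu\|\le C\sqrt{d\Lambda}$. By the definition of capacity, $\bar\nu(\far)\le C\sqrt{d\Lambda\Ca_\star(K)}$. Applying \eqref{eq:near} to $\Lambda=\mu(W)$,
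\begin{equation}\label{eq:farsplit}
 \Lambda\le\int_{\far}\bar W\dd\bar\nu+C\sqrt{d\Lambda}\,\|W\|_{C^2(B_\star)} .
\end{equation}
Thus $\sqrt\Lambda\le C\sqrt d\,\big(\sqrt{\Ca_\star(K)}\sup_K|\bar W|+\|W\|_{C^2(B_\star)}\big)$. We conclude by \eqref{eq:sups} and \eqref{eq:compare}.\qed

\subsection{Proof of Theorem~\ref{thm:cube}}

Here constants may depend on $M$. Let $\pi_1$ and $U_1$ be the optimal measure and its potential for $[-M,M]$ with the Gaussian kernel. Let $\pi_0$ and $U_0$ be those for $[-M,M]^r$ with the kernel $k_0$. The measure $\pi=\pi_0\otimes\pi_1^{\otimes D}$ has potential $U=U_0(a)\prod_iU_1(y_i)$. This is at least one on $K$ and equals one $\pi$-almost everywhere, so $\pi$ is optimal. Therefore
\begin{equation}\label{eq:gammacube}
 \Ca_\star(K)=\gamma_\square\kappa^d,\qquad \gamma_\square:=\Ca_\star([-M,M]^r)/\kappa^r .
\end{equation}
A point mass has potential below one at all other points, so $\pi_1$ is not a point mass. Consequently $\kappa>1$. For the same reason $U_1(0)^2<\kappa$, by strict Cauchy--Schwarz, and
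\[
 \kappa_2^{-1}:=\iint e^{-(t-t')^2}\dd\pi_1\dd\pi_1<\kappa^{-1}.
\]

\paragraph{Bounds for all $M$.}
We have $ke^{u^2k}\le ek+u^2e^{u^2}k^2$ and $\iint k^2\dd\pi\dd\pi\le\kappa_2^{-D}$. So Lemma~\ref{lem:second}, with $\beta=0$ and $u^2=\frac d2\log(\kappa_2/\kappa)$, gives $\E\Lambda\ge cd\kappa^d$.

For the upper bound, note that $\ip{L_\theta}{\bar L_{\theta'}}$ depends on $y$ and $y'$ through the factor $e^{y\cdot y'-|y'|^2/2}$. For $\theta\in B_\star$ we have $|y\cdot y'|\le C\sqrt d$. Hence
\[
 \|Th_{\rm eq}\|_{C^2(B_\star)}\le e^{o(d)}U_1(0)^d\le e^{-cd}\kappa^{d/2}.
\]
By \eqref{eq:near}, for large $d$,
\begin{equation}\label{eq:mass}
 \bar\nu(\far)\le\int_{\far}U\dd\bar\nu\le\ip{h_{\rm eq}}{\hh}+e^{-cd}\sqrt{\kappa^d\Lambda}\le C\sqrt{\kappa^d\Lambda}.
\end{equation}
Inserting this in \eqref{eq:farsplit} and using \eqref{eq:sups} gives $\E\Lambda\le Cd(\log d)\kappa^d$. With \eqref{eq:dof}, this proves \eqref{eq:cube-all}.

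\paragraph{The equilibrium measure for $M<M_c$.}
The uniform measure on $\{\pm M\}$ has potential
\[
 U_1(t)=e^{(M^2-t^2)/2}\cosh(Mt)/\cosh(M^2).
\]
Its logarithm is a concave function of $t^2$. It vanishes at $t=M$, and it is positive at $t=0$ because $M<M_c$. So this measure is $\pi_1$, and $\kappa=2/(1+e^{-2M^2})=1+\tanh(M^2)$. Concavity also gives
\begin{equation}\label{eq:barrier}
 \log U_1(t)\ge c(M-|t|)\quad\text{on }[-M,M],\qquad U_1'(M)<0 .
\end{equation}
Put $u^2=2d\log(2/\kappa)$ and $h_0=uh_{\rm eq}$. Then $\|h_0\|^2=\Lambda_0$ and $\bar h_0=uU\ge u$.

\paragraph{Step 1: lower bound on $\E\Lambda$.}
Apply Lemma~\ref{lem:second} to $\bar L_\theta$ and $\pi$, at level $\sqrt{1-\eps}\,u$ with $\beta=1-\eps$. Pairs with $k\le d^{-2}$ contribute at most $(1+o(1))/\Ca_\star(K)$ to the integral.

For the remaining pairs, $y$ and $y'$ differ in $O(\log d)$ coordinates. This has probability $2^{-d}e^{o(d)}$. By \eqref{eq:crude}, these pairs contribute at most $2^{-d}e^{o(d)}(2/\kappa)^{(1-\eps/2)d}=o(\kappa^{-d})$. As $\eps$ is arbitrary, $\E\Lambda\ge(1-o(1))\Lambda_0$.

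\paragraph{Step 2: an energy bound.}
For each vertex $\sigma\in\{\pm M\}^D$ define the cell
\[
 Q_\sigma=\{(a,y)\in K:\|y-\sigma\|_1\le\log^2d\}.
\]
Let $K_2$ be the union of the cells. For large $d$ it lies in $\far$. We claim that
\begin{equation}\label{eq:energy}
 \iint_{K_2\times K_2}k\dd\bar\nu\dd\bar\nu\le2\Lambda .
\end{equation}

Let $\widetilde L_\theta$ and $\widetilde h$ be the projections of $L_\theta$ and $\hh$ onto the functions of Hermite degree at least two in $x''$. The $\tau_i$ have degree at most one, so $\widetilde h=\int\widetilde L_\theta\dd\nu$. Moreover,
\begin{equation}\label{eq:xi}
 \ip{\widetilde L_\theta}{\widetilde L_{\theta'}}=\ip{L_{(a,0)}}{L_{(a',0)}}\,\xi(y\cdot y')\ge0,\qquad \xi(z)=e^z-1-z .
\end{equation}
On $K_2\times K_2$, this kernel divided by $\|L_\theta\|\|L_{\theta'}\|$ differs from $k$ by at most $e^{-M^2d+o(d)}$. By the nonnegativity in \eqref{eq:xi}, the left side of \eqref{eq:energy} is at most
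\[
 \|\widetilde h\|^2+\bar\nu(K_2)^2e^{-M^2d+o(d)}.
\]
Now \eqref{eq:mass} and $\kappa<e^{M^2}$ prove the claim.

\paragraph{Step 3: saturation.}
Write $\partial_i$ for $\partial/\partial y_i$. Call a cell \emph{exceptional} if
\[
 \sup_{Q_\sigma}\max_i\big(\bar W^2+(\partial_i\bar W)^2\big)^{1/2}>u+d^{1/4}.
\]
For fixed $i$, this is the supremum of the unit-variance process $\cos\omega\,\bar W+\sin\omega\,\partial_i\bar W$. Its increments are at most $C(|\theta-\theta'|+|\omega-\omega'|)$ in $L_2$. By Sudakov--Fernique, its expected supremum over a cell is $O(\log^3d)$. By Gaussian concentration, a cell is exceptional with probability at most $(\kappa/2)^de^{-cd^{3/4}}$.

So with high probability there are at most $N=\kappa^de^{-c'd^{3/4}}$ exceptional cells. By \eqref{eq:sups}, we also have $\sup_K|\bar W|\le d$ with high probability.

Within a cell, $k\ge e^{-C\log^4d}$. By Cauchy--Schwarz and \eqref{eq:energy}, the exceptional cells have total $\bar\nu$-mass at most $(2N\Lambda e^{C\log^4d})^{1/2}$. Outside $K_2$, \eqref{eq:barrier} gives $U\ge d^2$. So \eqref{eq:mass} gives $\bar\nu(\far\setminus K_2)\le Cd^{-2}\sqrt{\kappa^d\Lambda}$.

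Let $K_1$ be the union of the cells that are not exceptional. We have shown that
\begin{equation}\label{eq:discard}
 \int_{\far\setminus K_1}|\bar W|\dd\bar\nu=o(\sqrt{\Lambda\Lambda_0}).
\end{equation}
Together with \eqref{eq:farsplit} and \eqref{eq:mass}, this verifies \eqref{eq:sat}. So Lemma~\ref{lem:saturation} applies.

\paragraph{Step 4: most of the mass is at vertices.}
On most of $K_1$ we have $\bar W=(1+o(1))u$ and $U=1+o(1)$. The first relation gives $\max_i|\partial_i\bar W|=o(u)$, since the cell is not exceptional. By \eqref{eq:barrier}, the second gives $|y_i|=M-o(1)$ and $\sgn(y_i)\partial_i\bar h_0\le-cu$ for every $i$.

Let $g=\hh-h_0$. At each atom choose the coordinate $i(\theta)$ that maximizes $|\partial_i\bar g(\theta)|$, and let $\epsilon(\theta)$ be the sign of that derivative. By \eqref{eq:kernel},
\[
 |\ip{\partial_i\bar L_\theta}{\partial_{i'}\bar L_{\theta'}}|\le(1+4M^2)k(\theta,\theta')\qquad\text{for all }i,i'.
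\]
Hence \eqref{eq:energy} gives
\[
 \int_{K_1}\max_i|\partial_i\bar g|\dd\bar\nu
 =\Big\langle g,\int_{K_1}\epsilon(\theta)\partial_{i(\theta)}\bar L_\theta\dd\bar\nu\Big\rangle
 \le C\|g\|\sqrt\Lambda=o(u)\,\bar\nu(K_1).
\]
So $\max_i|\partial_i\bar g|=o(u)$ on most of $K_1$.

Each atom maximizes $\bar F=\bar W-\bar h_0-\bar g=F/\|L_\theta\|$ over $K$. On most of $K_1$ we now have $\sgn(y_i)\partial_i\bar F\ge cu/2$ for all $i$ simultaneously. This forces $y\in\{\pm M\}^D$.

Let $\cJ$ be the set of spurious atoms with $y\in\{\pm M\}^D$. Their faces have dimension at most $r$, so we may take $\eta=0$ in Lemma~\ref{lem:counting}. The set $\cJ$ covers most of $K_1$. By Lemma~\ref{lem:saturation} and \eqref{eq:discard}, $Y\ge(1-o(1))\Lambda_0$ with high probability. Finally, $Y=\ip{\sum_{j\in\cJ}\bar w_j\bar L_{\theta_j}}{\hh}$, so $|Y|\le\sqrt2\Lambda$ by \eqref{eq:energy}. By \eqref{eq:conc}, $Y/\Lambda_0$ is bounded in $L_2$, and Lemma~\ref{lem:counting} gives \eqref{eq:sharp}.\qed

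\subsection{Proof of Theorem~\ref{thm:ball}}

For every $\pi\in\mathcal P(K)$, Cauchy--Schwarz gives
\[
 \iint e^{-|\theta-\theta'|^2/2}\dd\pi\dd\pi\ge\Big(\int e^{-|\theta|^2/2}\dd\pi\Big)^2\ge e^{-M^2}.
\]
So $\Ca(K)\le e^{M^2}$, and the first assertions follow from Theorem~\ref{thm:general}.

From now on $M$ is large, $C$ does not depend on $M$, and $o(1)$ refers to the iterated limit described in Section~\ref{sec:outline}. Define
\begin{equation}\label{eq:gammaball}
 \frac1{\gamma_\circ}=\min\Big\{\Big\|\sum_lp_le^{|a_l|^2/2}\bar L_{\theta_l^\star}\Big\|^2:\ p_l\ge0,\ \sum_lp_l=1\Big\}.
\end{equation}
Let $(p_l)$ be the minimizer, and let $f$ be $\gamma_\circ$ times the minimizing combination. Then $f$ depends only on $x'$, and $\|f\|^2=\gamma_\circ$. Also $Tf>0$, and $\bar f(\theta^\star_l)\ge e^{-|a_l|^2/2}$ by first-order optimality. Put
\[
 u^2=2d\log M,\qquad h_0(x)=\frac{ue^{M^2/2}}{M^2}f(x)\,(|x''|^2-D).
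\]
Then $\|h_0\|^2=(1+o(1))\Lambda_0$, and
\begin{equation}\label{eq:Th0}
 Th_0(a,y)=\frac{ue^{M^2/2}}{M^2}Tf(a,0)\,|y|^2\ge0,\qquad \ip{h_0}{\hh}=\int Th_0\dd\nu .
\end{equation}
We keep the notation $\widetilde L$, $\widetilde h$ and $\xi$ of \eqref{eq:xi}, and write $\widetilde W(\theta)=Z(\widetilde L_\theta)$. Thus $W-\widetilde W$ is the first-order Taylor polynomial of $W$ in $y$ at $y=0$.

\paragraph{Step 1: lower bound on $\E\Lambda$.}
Let $M_l^2=M^2-|a_l|^2$. Choose $l$ with probability $p_l$, and then $y$ uniformly on the sphere of radius $M_l$. Let $\phi$ be $\widetilde L_{(a_l,y)}$, normalized to unit length. Lemma~\ref{lem:second} applies to this family, because $L_{(a_l,y)}-\widetilde L_{(a_l,y)}$ is a combination of the $\tau_i$.

Let $q$ be the cosine of the angle between two independent directions. Its density is proportional to $(1-q^2)^{(D-3)/2}$. We have
\[
 \varrho=k(\theta^\star_l,\theta^\star_{l'})\frac{\xi(M_lM_{l'}q)}{\sqrt{\xi(M_l^2)\xi(M_{l'}^2)}},\qquad 0\le\varrho\le CM^4q^2e^{-M^2(1-|q|)} .
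\]
Use the level $\sqrt{1-\eps}\,u$ and $\beta=1-\eps$.

The event $1-|q|\le M^{-2+\eps/4}$ has probability at most $e^{o(d)}(2M^{-2+\eps/4})^{d/2}$. By \eqref{eq:crude}, it contributes at most $e^{o(d)}(\sqrt2M^{-3\eps/8})^d$ to the integral in \eqref{eq:second}. This is exponentially small for large $M$.

Off this event, $\varrho\le CM^4e^{-M^{\eps/4}}q^2$, so the integrand is at most $\varrho\,e^{o(1)dq^2}$. The variable $\sqrt d\,q$ is uniformly subgaussian and asymptotically standard normal, and $\xi(z)\sim z^2/2$ at zero. So this part contributes at most
\[
 (1+o(1))\sum_{l,l'}p_lp_{l'}k(\theta_l^\star,\theta^\star_{l'})\frac{M_l^2M_{l'}^2}{2d\sqrt{\xi(M_l^2)\xi(M_{l'}^2)}}=(1+o(1))\frac{M^4e^{-M^2}}{2d\gamma_\circ}.
\]
As $\eps$ is arbitrary, $\E\Lambda\ge(1-o(1))\Lambda_0$.

\paragraph{Step 2: the field and its derivatives.}
For a unit vector $v$ in the $y$-coordinates, \eqref{eq:kernel} shows that $\bar W$, $\partial_v\bar W$ and $(\bar W+\partial_v^2\bar W)/\sqrt2$ are independent standard normals at each point. Their unit linear combinations form a unit-variance process. Its covering numbers satisfy $N(\delta)\le(CM/\delta^2)^D(C_M/\delta)^{r+3}$.

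Take a net at scale $\delta=1/\log M$ and use Dudley's inequality below that scale. With high probability, for all $\theta\in K$ and all $v$,
\begin{equation}\label{eq:joint}
 \bar W^2+(\partial_v\bar W)^2+\tfrac12(\bar W+\partial_v^2\bar W)^2\le(1+o(1))u^2 .
\end{equation}
Similarly, the $C^2(K)$ norms of $W$ and $\widetilde W$ are at most $C_M\sqrt d$ with high probability. We shall use \eqref{eq:joint} through the identity $W(a,y)=\|L_{(a,0)}\|e^{|y|^2/2}\bar W(a,y)$.

\paragraph{Step 3: saturation.}
Let $K_1=\{\theta\in K:\Delta(a)\le d^{-1/8},\ |y|\ge M/2\}$. The function $ze^{-z/2}$ is decreasing for $z\ge2$, and $|y|^2\le M^2-|a|^2$. So \eqref{eq:Th0} gives $\bar h_0\ge(1-o(1))u$ on $K_1$. The second inequality in \eqref{eq:sat} is immediate from \eqref{eq:Th0}.

For the first, write $\Lambda=\mu(W-\widetilde W)+\int\widetilde W\dd\nu$ and bound the pieces.
\begin{itemize}
\item By the last part of Lemma~\ref{lem:near}, $|\mu(W-\widetilde W)|\le C_Md^{3/4}\sqrt\Lambda$.
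\item By \eqref{eq:moments}, the set $\{\Delta(a)>d^{-1/8}\}$ has $\nu$-mass at most $Cd^{1/4}\sqrt\Lambda$. It contributes at most $C_Md^{3/4}\sqrt\Lambda$ to the integral.
\item If $\Delta(a)\le d^{-1/8}$ and $|y|<M/2$, then Taylor's theorem and \eqref{eq:joint} give $|\widetilde W|\le CM^2e^{M^2/8}u|y|^2=o(1)Th_0$.
\item On $K_1$, \eqref{eq:joint} gives $|W-\widetilde W|\le CMu=o(1)Th_0$.
\end{itemize}
Since $\int Th_0\dd\nu\le\|h_0\|\sqrt\Lambda$ and $\Lambda_0$ is of order $d^2$, this proves \eqref{eq:sat}. So Lemma~\ref{lem:saturation} applies.

\paragraph{Step 4: the radial derivative of the fit.}
Let $\rad=y\cdot\nabla_y$. We claim that
\begin{equation}\label{eq:radial}
 \int_{K_1}|\rad T\hh|\dd\nu=o(M^2\Lambda_0).
\end{equation}
Write $\rad T\hh=\rad T\widetilde h+y\cdot V(a)$, where $V(a)=\nabla_yT\hh(a,0)$.

The first term is nonnegative, by \eqref{eq:xi} and $z\xi'(z)\ge0$. Its $\nu$-integral over $K$ equals $\ip{\widetilde h}{h'}$, where $h'=\int\rad\widetilde L_\theta\dd\nu$. For $|z|\le M^2$ we have $(z\partial_z)^2\xi(z)\le CM^4\xi(z)$, so $\|h'\|\le CM^2\|\widetilde h\|$. Since $Th_0$ is quadratic in $y$, we have $\ip{h_0}{h'}=2\ip{h_0}{\hh}$. Also $\|\widetilde h-h_0\|\le\|\hh-h_0\|$. Therefore
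\[
 \ip{\widetilde h}{h'}\le2\ip{h_0}{\hh}+CM^2\sqrt\Lambda\,\|\hh-h_0\|=o(M^2\Lambda_0).
\]

For the second term, note that $V(a_l)=\nabla_yW(\theta^\star_l)$ has norm at most $Cu$. Near $a_l$, the first two derivatives of $V$ have norm at most $C\sqrt\Lambda$. Expand $V$ to first order at the nearest $a_l$, and use \eqref{eq:moments} with Cauchy--Schwarz:
\begin{align*}
 \int_{K_1}|y\cdot V(a)|\dd\nu
 &\le CMu\,\nu(K_1)+C\sqrt\Lambda\sup_{|v|=1}\int\Delta\,|v\cdot y|\dd\nu+CM\sqrt\Lambda\int\Delta^2\dd\nu\\
 &\le CM\Lambda_0 .
\end{align*}
This proves \eqref{eq:radial}.

\paragraph{Step 5: curvature at the atoms.}
On most of $K_1$ we have $\bar W=(1+o(1))u$. There \eqref{eq:joint} gives
\[
 \rad W=(1+o(1))|y|^2u\|L_\theta\|,\qquad |\partial_v^2W|=o(u)\|L_\theta\|\quad\text{for all unit }v\perp y\text{ in }\R^D .
\]
By \eqref{eq:radial} and Markov's inequality, $|\rad T\hh|=o(M^2u)\|L_\theta\|$ on most of $K_1$.

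At an atom where all these bounds hold, $\rad F>0$. The atom therefore lies on the boundary sphere, and $\nabla F=\zeta\theta$ with
\[
 \zeta=\rad F/|y|^2=(1+o(1))u\|L_\theta\| .
\]
The subspace $E_j=\{(0,v):v\perp y\}$ has codimension $r$ in the tangent space of the sphere. On it,
\[
 A_j=\zeta I-\nabla_y^2W+\nabla^2_yT\hh .
\]
By \eqref{eq:xi}, the last matrix is a nonnegative combination of the matrices $y'y'^{\top}$, where $y'$ ranges over the $y$-coordinates of the atoms. So $A_j\succeq\frac12u\|L_{\theta_j}\|I$ on $E_j$.

Let $\cJ$ be the set of spurious atoms in $K_1$ that lie on the sphere and satisfy this last inequality. It is determined by $F$, and with high probability it covers most of $K_1$. For $v\in E_j$ we have $\|\partial_vL_{\theta_j}\|=|v|\,\|L_{\theta_j}\|$. So Proposition~\ref{prop:weights} gives
\[
 \ell_j\le r+\frac{2d\bar w_j}u=r+\frac{u\bar w_j}{\log M},\qquad j\in\cJ .
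\]
Take $\eta=1/\log M$ in Lemma~\ref{lem:counting}. By Lemma~\ref{lem:saturation}, $Y\ge(1-o(1))\Lambda_0$ with high probability. By \eqref{eq:moments}, $|Y|\le C_M\sqrt{d\Lambda}\,(\sup_K|\bar W|+u)$. So $Y/\Lambda_0$ is bounded in $L_2$ as $d\to\infty$, by Gaussian concentration. Lemma~\ref{lem:counting} gives \eqref{eq:sharp}.\qed

\appendix

\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

Here $d$ is fixed, and $C'$ may depend on $d$, $K$ and $G_\star$. Function norms are taken on a ball containing $K\cup B_\star$. We use one result from \cite[Theorem~2.1(1)]{ZV26}: for compact $K$ and finitely supported $G_\star\in\mathcal P(K)$,
\[
 n\chi^2(p_{\hG}\|p_\star)=O_{\mathbb P}(1).
\]
The proof of Lemma~\ref{lem:near} does not rely on Proposition~\ref{prop:limit}. It shows that every admissible $\mu$ satisfies
\begin{equation}\label{eq:order2}
 |\mu(g)|\le C'\|\mu(L)\|\,\|g\|_{C^2}.
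\end{equation}

\paragraph{Step 1: convergence of the KKT function.}
The functional $\mu_n=\sqrt n(\hG-G_\star)$ is admissible, and $h_n=\mu_n(L)=\sqrt n(p_{\hG}/p_\star-1)$ has norm $O_{\mathbb P}(1)$. By \eqref{eq:order2}, $|h_n(x)|\le O_{\mathbb P}(1)e^{C'|x|}$ uniformly in $x$. In particular, $\max_i|h_n(X_i)|=o_{\mathbb P}(\sqrt n)$.

Let $\E_n$ denote the empirical mean, and put $W_n(\theta)=\sqrt n(\E_nL_\theta-1)$. As in \cite{HSW26},
\[
 F_n(\theta)=W_n(\theta)-\E_n\Big[\frac{L_\theta h_n}{1+h_n/\sqrt n}\Big].
\]
The uniform law of large numbers for $L_\theta L_{\theta'}$ and its derivatives, together with \eqref{eq:order2}, gives $F_n=W_n-Th_n+o_{\mathbb P}(1)$ in $C^3$.

By the central limit theorem in a Sobolev space, $W_n$ converges in law in $C^3$ to $W-Z(1)$, which is independent of $Z(1)$. Bounded sets of $(C^2)^*$ are precompact in $(C^3)^*$. Passing to a subsequence and using Skorokhod's representation, we may assume that, almost surely,
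\[
 \mu_n+Z(1)G_\star\to\mu\ \text{ in }(C^3)^*,\qquad F_n\to F:=W-T\mu(L)\ \text{ in }C^3 .
\]
The limit $\mu$ satisfies \eqref{eq:order2}. It is also \emph{positive}: $\mu(g)\ge0$ whenever $g\ge0$ on $K$ and $g$ vanishes at the true atoms.

We have $F\le0$ on $K$, and $\mu_n(F_n)=-\sqrt n\int F_n\dd G_\star\ge0$ is bounded. Hence $F$ vanishes at the true atoms and $\mu(F)\ge0$. By positivity, $\mu(F)=0$.

So $\mu(L)$ is feasible in \eqref{eq:dual}. For any other feasible $h$,
\[
 \ip{\mu(L)}{h-\mu(L)}=\mu(Th-W)\ge0 .
\]
Thus $\mu(L)=\hh$, whatever the subsequence. From $\Lambda=\mu(W)$ and \eqref{eq:order2} we get $\sqrt\Lambda\le C'\|W\|_{C^2}$, so $\E\Lambda<\infty$.

Finally, $h_n\to\hh-Z(1)$ in $\cH$, and $\ip{\hh}1=Z(1)$. Hence
\[
 4nH^2(p_{\hG},p_\star)=\Big\|\frac{2h_n}{1+\sqrt{1+h_n/\sqrt n}}\Big\|^2\to\Lambda-Z(1)^2 .
\]

\paragraph{Step 2: finiteness of the support.}
Away from the true atoms, $\mu$ is a nonnegative measure $\nu$, the vague limit of $\sqrt n\hG$. It is carried by $\{F=0\}$.

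Suppose that $\supp\nu$ has at least $k$ points. Choose $k$ disjoint compact sets of positive $\nu$-measure that avoid the true atoms. Let $V$ be the span of the integrals of $L_\theta$ against $\nu$ over these sets. By identifiability, $\dim V=k$.

For $v\in V$ and small $|t|$, the vector $\hh+tv$ comes from a positive functional that annihilates $F$. The inequality \eqref{eq:weak} holds for all positive functionals. With $(e_i)$ an orthonormal basis of $\cH$ and $\hh_i=\ip{\hh}{e_i}$, it gives
\[
 \Lambda(W+tTe_i)\ge\Lambda(W)+2t\hh_i+t^2\big(2\ip v{e_i}-\|v\|^2\big).
\]
The left side is the squared distance from $-te_i$ to a closed convex set. So its derivative in $t$ is $2\hh_i(W+tTe_i)$, which is Lipschitz and nondecreasing. Let $\partial_i$ denote differentiation in the coordinate $Z(e_i)$. Taking $v=P_Ve_i$, we get $\partial_i\hh_i\ge\|P_Ve_i\|^2$ almost surely. Therefore $k\le\sum_i\partial_i\hh_i$.

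Put $W^{(N)}=\sum_{i\le N}Z(e_i)Te_i$. Gaussian integration by parts, \eqref{eq:order2} and Jensen's inequality give
\[
 \E\sum_{i\le N}\partial_i\hh_i=\E\,\mu(W^{(N)})\le C'\big(\E\Lambda\cdot\E\|W\|^2_{C^2}\big)^{1/2}.
\]
The bound does not depend on $N$, so $\supp\nu$ is almost surely finite.

It follows that $\mu-\nu$ is a distribution of order at most two, supported on the true atoms. Its second-order part at $\theta_l^\star$ is given by a matrix $S_l$, and $S_l\succeq0$ by positivity. Since $\mu(F)=0$, the range of $S_l$ lies in $N_l:=\ker\nabla^2F(\theta^\star_l)$.

\paragraph{Step 3: nondegeneracy.}
We use Bulinskaya's lemma \cite[Chapter~6]{AW09}. It states that a $C^1$ random map from an open subset of $\R^p$ to $\R^{p'}$, with $p'>p$ and locally uniformly bounded one-point densities, almost surely has no zero.

Fix the number of atoms of $\nu$, their faces, and the dimensions of the $N_l$. There are countably many such choices. The unknowns are:
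\begin{itemize}
\item the positions of the atoms of $\nu$ within their faces, and their weights;
\item the coefficients $c_i$;
\item the subspaces $N_l$, and the symmetric forms $S_l$ on them.
\end{itemize}
They satisfy equally many equations. Namely, $F$ and its gradient along the face vanish at each atom, true or not, and $\nabla^2F(\theta_l^\star)$ vanishes on $N_l\times\R^d$.

Each of the following events adds more equations than unknowns.
\begin{enumerate}
\item[(a)] Some $N_l$ is nonzero. Then $F\le0$ forces $\partial_v^3F(\theta_l^\star)=0$ for $v\in N_l$.
\item[(b)] $F$ has a further zero, on a face of dimension $p$. This adds $p$ unknowns and $p+1$ equations.
\item[(c)] At some zero, $\nabla F$ lies on the relative boundary of the normal cone. Then one of finitely many further directional derivatives vanishes.
\item[(d)] At some zero on a face of dimension $p$, the Hessian along the face has a unit null vector. This adds $p-1$ unknowns and $p$ equations.
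\end{enumerate}
In local coordinates, each system sets linearly independent derivatives of $W$, at distinct points, equal to smooth functions of the unknowns. These derivatives form a nondegenerate Gaussian vector, since the functions $\partial^\alpha L_\theta$ are linearly independent. So each of the four events has probability zero. This proves \eqref{eq:rep}, and shows that all zeros of $F$ are nondegenerate.

\paragraph{Step 4: the number of atoms.}
The atoms of $\hG$ are zeros and global maximizers of $F_n$, and $F_n\to F$ in $C^2$. For large $n$ they lie near the zeros of $F$, with at most one near each zero, by nondegeneracy. There is at least one near each $\theta_j$, because $w_j>0$. There is at least one near each true atom, because $\hG\to G_\star$. So $|\supp(\hG)|=s+m$ for all large $n$. The limit law does not depend on the subsequence, which proves \eqref{eq:SR}.\qed

\begin{thebibliography}{DWYZ23}
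\small
\bibitem[ABC13]{ABC13} A. Auffinger, G. Ben Arous and J. \v Cern\'y. Random matrices and complexity of spin glasses. \emph{Comm. Pure Appl. Math.} 66, 2013.
\bibitem[AGM09]{AGM09} J.-M. Aza\"is, E. Gassiat and C. Mercadier. The likelihood ratio test for general mixture models with or without structural parameter. \emph{ESAIM Probab. Stat.} 13, 2009.
\bibitem[AT07]{AT07} R. J. Adler and J. E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem[AW09]{AW09} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem[BDZ95]{BDZ95} E. Bolthausen, J.-D. Deuschel and O. Zeitouni. Entropic repulsion of the lattice free field. \emph{Comm. Math. Phys.} 170, 1995.
\bibitem[Der81]{Der81} B. Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} 24, 1981.
\bibitem[DWYZ23]{DWYZ23} N. Doss, Y. Wu, P. Yang and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.} 51, 2023.
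\bibitem[Gal68]{Gal68} R. G. Gallager. \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem[GGMT26]{GGMT26} S. Ghosh, A. Guntuboyina, S. Mukherjee and H.-S. Tran. Gaussian mixtures and non-parametric likelihoods through the lens of statistical mechanics. arXiv:2603.23196, 2026.
\bibitem[HSW26]{HSW26} Y. Han, Y. Shen and Y. Wu. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566, 2026.
\bibitem[Jia26]{Jia26} H. Jiang. Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088, 2026.
\bibitem[KW56]{KW56} J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} 27, 1956.
\bibitem[LR21]{LR21} T. Leinster and E. Roff. The maximum entropy of a metric space. \emph{Q. J. Math.} 72, 2021.
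\bibitem[MW00]{MW00} M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.} 28, 2000.
\bibitem[PP22]{PP22} C. Poon and G. Peyr\'e. Degrees of freedom for off-the-grid sparse estimation. \emph{Bernoulli} 28, 2022.
\bibitem[PS25]{PS25} Y. Polyanskiy and M. Sellke. Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior. arXiv:2503.20193, 2025.
\bibitem[PW20]{PW20} Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.
\bibitem[SG20]{SG20} S. Saha and A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. \emph{Ann. Statist.} 48, 2020.
\bibitem[TK97]{TK97} A. Takemura and S. Kuriki. Weights of $\bar\chi^2$ distribution for smooth or piecewise smooth cone alternatives. \emph{Ann. Statist.} 25, 1997.
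\bibitem[Wan26]{Wan26} H. Wang. Almost-sure uniqueness of the Gaussian location NPMLE. arXiv:2609.23903, 2026.
\bibitem[WL26]{WL26} X. Wang and Z. Li. Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728, 2026.
\bibitem[ZV26]{ZV26} Y. Zhang and S. Volgushev. Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087, 2026.
\end{thebibliography}

\end{document}
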